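# Two Traffic Flows Sharing a Common Link Can Be Unstable Although Their Inflows Never Reach Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two traffic flows merge into a link of finite storage and then leave by separate exits, each narrower than its approach and than the common link. We ask whether a queue must go away when the inflows stay below every capacity at every instant. In the fluid model of Jin and Wen, with standard junction rules, it need not. When the peak of flow 2 leaves room for the full capacity of the exit of flow 1, an explicit integral decides whether flow 1 keeps that capacity. If it does not, on-off Markov inflows with peaks below capacity can destabilize the network, and the set of stabilizing priorities can be disconnected. When the approaches are at least as wide as the common link, we determine exactly which peak rates and priorities drain the queues under all inflows. The worst inflow is then a square wave, and constant inflows are harmless. If the link preserves the order of its traffic instead of mixing it, even constant inflows can sustain a growing queue. For wide approaches, a range of priorities and generic initial loads, we give the resulting throughput in closed form.

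## 1 Introduction

When two streams of traffic use the same stretch of road and then part, each can obstruct the other. A vehicle waiting for a busy exit holds up those behind it, so the discharge rate of the stretch depends on the mix of destinations in it [2, 3]. Once the stretch is full, that rate also limits the merge upstream.

Jin and Wen [1] studied the smallest network of this kind. Flow 1 follows links 1, 3, 4, and flow 2 follows links 2, 3, 5. The inflows switch on and off at random, and static priorities govern entry to link 3. They found that stabilizing priorities exist whenever the mean inflows are below the capacities, and exhibited a set of such priorities.

Their analysis attributes congestion to fluctuations that overload the network for a while. Suppose instead that even the two peak inflows together are below all capacities. An empty network then carries the demand without any queue. However, a queue may have been left behind by an incident. *Must it go away?* To our knowledge, this has not been asked for this network.

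In this paper, we show that the answer depends on the priorities. During a gap in flow 2, link 3 fills with flow 1 and slows to the rate of link 4. When flow 2 returns, it has to queue at the merge. That queue is later released as a burst, which displaces flow 1 from link 3 and leaves link 4 underused. Thus spillback turns gaps into bursts, and each burst costs flow 1 throughput.

The main contributions are three exact results. All assume that the exits are narrower than their approaches and than link 3, but jointly wider than link 3.

- Theorem 1 gives the threshold at which the loss begins, when flow 2 nominally leaves flow 1 its whole exit capacity. The threshold does not depend on the storage or the switching rates, and it can be crossed in every such network.
- Theorem 2 characterizes all peak rates below capacity and all priorities for which the queues drain under arbitrary inflows, when the approaches are at least as wide as link 3.
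- Theorem 3 treats an order-preserving link with wide approaches and constant inflows. For an explicit range of priorities and generic initial loads, it gives the exact throughput, which is 23% below the exit capacity in our example.

These results agree with the sufficient condition of [1]. They describe what happens outside it.

Instability below nominal capacity and non-monotone stability regions are known in multiclass queueing networks whose routes create feedback between stations [5, 6, 7]. Our network is a tree, and its only feedback is spillback. Existing global stability results for traffic networks use fixed turning ratios [8] or a single origin-destination pair with monotone dynamics [9]. For a related multi-commodity model, Sipione and Como [10] prove local stability of free flow and leave global stability open. The closest earlier mechanism is that of W.-L. Jin [11], who used a piecewise linear return map to explain oscillations in a diverge followed by a merge. We borrow that idea in Section 4, where the map acts on the destination mix and yields a throughput formula. Unlike [12], we build no capacity drop into the model.

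Sections 2–4 present the three theorems in turn. Section 5 gives examples, and Section 6 lists open questions.

## 2 Analysis of mixing link

### 2.1 Model and main result

Link $k\in\{1,2\}$ has inflow $A_k$, queue $Q_k\ge0$ and capacity $F_k$. Link 3 has capacity $F_3$, maximal receiving flow $R_3$ and storage $\Theta>0$. The exits can receive $R_4$ and $R_5$. We assume throughout that

$$R_4<\min\{F_1,F_3\},\qquad R_5<\min\{F_2,F_3\},\qquad F_3<R_4+R_5,\qquad F_3\le R_3. \tag{1}$$

Link 3 holds $X_k\ge0$ of flow $k$, with $|X|=X_1+X_2\le\Theta$. Let $\psi=X_1/|X|$ and

$$f(\psi)=\min\Big\{F_3,\frac{R_4}{\psi},\frac{R_5}{1-\psi}\Big\},\qquad d_1=\psi f,\qquad d_2=(1-\psi)f .$$

Under the proportional discharging rule, flow $k$ leaves link 3 at rate $D_k=d_k(\psi)$ if $X\ne0$. If $X=0$, we require only $0\le D_k\le R_{k+3}$ and $|D|\le F_3$.

The sending flow $s_k$ equals $F_k$ if $Q_k>0$ and $A_k$ otherwise. The receiving flow $r$ equals $f(\psi)$ if link 3 is full and $R_3$ otherwise. Given priorities $\phi_1,\phi_2\ge0$ with $\phi_1+\phi_2=1$, and writing $k'$ for the other flow,

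$$I_k=\min\{s_k,\max\{\phi_kr,\ r-s_{k'}\}\},\qquad \dot Q_k=A_k-I_k,\qquad \dot X_k=I_k-D_k. \tag{2}$$

Note that $|I|=\min\{s_1+s_2,r\}$.

Taken literally, the formulas printed in [1] let a full link receive more than it discharges. We have therefore used the standard junction rules [4]. They give the same saturated flows $g_k=d_k(\phi_1)$ as [1, Theorem 2], whose sufficient condition is that each mean inflow be less than $g_k$.

A *solution* is a Lipschitz trajectory that satisfies these rules almost everywhere. Our estimates hold for every solution, so uniqueness is not needed. We often use that a Lipschitz function has zero derivative almost everywhere on a level set.

A positive vector $a$ of peak rates is *subcritical* if

$$a_1<R_4,\qquad a_2<R_5,\qquad a_1+a_2<F_3 .$$

Inflows are *admissible* if they are measurable and $0\le A_k\le a_k$. Queue $k$ *drains* if there is $Z<\infty$ such that, under all admissible inflows, $Q_k\le Z$ after a time that depends only on the initial state.

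An *on-off* inflow is a Markov process on $\{0,a_k\}$ with transition rates $\lambda_k,\mu_k$ and mean $\bar a_k=a_k\lambda_k/(\lambda_k+\mu_k)$. As in [1], the network is *stable* if $\limsup_t t^{-1}\int_0^t\mathsf E[Q_1+Q_2]\,ds$ has a finite bound independent of the initial state. If both queues drain, the network is stable.

Put $\psi^*=R_4/F_3$. On $[0,\psi^*]$, $f$ is nondecreasing, $d_1$ is strictly increasing, and

$$d_2=\min\{R_5,F_3-d_1\}. \tag{3}$$

On $[\psi^*,1]$ we have $f=R_4/\psi$ and $d_1=R_4$. For $\phi_1<\psi^*$, define

$$u(\psi)=\min\{F_2,\phi_2f(\psi)\},\qquad w=u-d_2,\qquad J=\int_{\psi^*}^1\frac{a_2-u}{w}\,d\psi .$$

Since $w=\min\{F_2-d_2,(\psi-\phi_1)f\}$, it has the sign of $\psi-\phi_1$.

**Theorem 1.** *Assume (1), and let $0<a_2<F_3-R_4$, so that $a$ is subcritical for every positive $a_1<R_4$.*

*(i) If $\phi_1\ge\psi^*$, or if $\phi_1<\psi^*$ and $J\le0$, then queue 1 drains for every $a_1<R_4$.*

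*(ii) If $\phi_1<\psi^*$ and $J>0$, then for all $\Theta,\lambda_2,\mu_2>0$ there is $\delta>0$ such that the network is unstable under on-off inflows with $R_4-\delta<\bar a_1<a_1<R_4$. If $Q_2(0)=0$, the probability that $Q_1$ grows linearly tends to one as $Q_1(0)\to\infty$.*

*(iii) If $\phi_1<\psi^*$ and $\phi_2F_3\le F_2$, then $J>0$ if and only if*

$$a_2>\frac{R_4\,\phi_2L}{1-\psi^*+\phi_1L},\qquad L=\ln\frac{\phi_2}{\psi^*-\phi_1}. \tag{4}$$

*In every network satisfying (1), case (ii) occurs for some $\phi$ and $a_2$.*

### 2.2 Proof of Theorem 1

Below, positive constants $c,C$ and "bounded" times may depend on the network, $\phi$ and $a$, but not on the inflows or the state. Let $\underline f=\min\{R_4,R_5\}$, a lower bound for $f$.

First, we need a pathwise form of the guarantee in [1, Lemma 1 and Theorem 2].

**Lemma 1.** *(a) For each $z<\phi_k$, once $Q_k$ has been positive for a bounded time, $X_k\ge z|X|$ for as long as $Q_k$ stays positive.*

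*(b) If $a_k<g_k$, then*

$$Q_k(t)\le Q_k(s)+C-c(t-s) \tag{5}$$

*whenever $Q_k>0$ on $(s,t)$. In particular, queue $k$ drains.*

*Proof.* (a) We may assume $z>0$. If $\phi_kR_3\le F_k$, then $I_k\ge\phi_kr\ge\phi_k|I|$. Put $Y=X_k-z|X|$. When $Y<0$ we have $D_k<z|D|$, so $\dot Y\ge(\phi_k-z)\phi_k\underline f$.

If $\phi_kR_3>F_k$, put $Y=X_k-z\Theta$ instead. When link 3 is not full, $\dot Y\ge F_k-R_{k+3}$. When it is full and $Y<0$, $\dot Y\ge\min\{F_k-R_{k+3},(\phi_k-z)\underline f\}$.

In both cases $Y\ge-\Theta$, so $Y$ becomes nonnegative within a bounded time and stays so.

(b) The rate $d_k$ is a continuous nondecreasing function of the share of flow $k$. Taking $z$ close to $\phi_k$ in (a) gives $D_k\ge a_k+c$ after a bounded time, provided $X\neq0$. Almost everywhere on $\{X=0\}$ we have $D_k=I_k\ge\min\{F_k,\phi_kF_3\}\ge g_k$. Integrating $\frac{d}{dt}(Q_k+X_k)=A_k-D_k$ gives (5). To see that the queue drains, let $s$ be the last zero of $Q_k$ before $t$, or $s=0$ if there is none. ∎

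Second, we describe the bursts. Suppose that

$$\phi_1<\psi^*,\qquad a_2<g_2. \tag{6}$$

Put $\hat\psi=\phi_2R_4/a_2$. Then $\hat\psi>\psi^*$, because $a_2<\phi_2F_3$. On $[\phi_1,1]$, the function $u-a_2$ has the sign of $\hat\psi-\psi$. Fix $z<\phi_1$ such that $u>a_2$ on $[z,\phi_1]\cap[0,1]$.

For $p\in(\hat\psi,1]$, define $\sigma(p)\in(\phi_1,\hat\psi)$ by

$$\int_{\sigma(p)}^{p}\frac{a_2-u}{w}\,d\psi=0. \tag{7}$$

The integrand is negative on $(\phi_1,\hat\psi)$, positive above $\hat\psi$, and not integrable at $\phi_1$. Hence $\sigma$ is well defined, continuous and decreasing. Moreover, $J>0$ if and only if $\hat\psi<1$ and $\sigma(1)<\psi^*$.

A *busy period* is a maximal interval on which $Q_2>0$ and at whose start $Q_2=0$.

**Lemma 2.** *Assume (6), and consider times at which $Q_1>0$.*

*(a) Throughout a busy period, link 3 is full and $\Theta\dot\psi=-w(\psi)$. If the period starts at $\psi=p\ge z$, then $p>\hat\psi$ and $\psi\ge\sigma(p)$ throughout. If moreover $A_2=a_2$, the period ends exactly at $\psi=\sigma(p)$.*

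*(b) Almost everywhere on $\{Q_2=0\}$, we have $\Theta\dot\psi=d_2(\psi)-A_2$ if link 3 is full, and $I_1\ge\min\{F_1,F_3-a_2\}$ if it is not.*

*Proof.* Suppose both queues are positive and link 3 is not full. Then $|I|\ge F_3\ge|D|$, and $I_2\ge\min\{F_2,\phi_2F_3\}>a_2$. So $|X|$ is nondecreasing during a busy period, and $Q_2$ decreases until the link is full. Since $Q_2$ starts from zero, the link is full from the start.

As $\phi_1f<R_4<F_1$, rule (2) gives $I_2=u(\psi)$. Therefore $\Theta\dot\psi=-\dot X_2=-w(\psi)$, and $\psi$ moves monotonically toward $\phi_1$. If $z\le p\le\hat\psi$, then $u\ge a_2$ along the way, and $Q_2$ could not become positive. Hence $p>\hat\psi$, and

$$0\le Q_2\le\Theta\int_\psi^p\frac{a_2-u}{w},$$

with equality on the right when $A_2=a_2$. This proves (a). Part (b) follows from (2), since $I_2=A_2$ almost everywhere on $\{Q_2=0\}$. ∎

Third, we reduce draining to an integral bound. Under (6), queue 2 drains, so we may start the clock once $Q_2\le Z$ for good. Consider an interval on which $Q_1>0$. By Lemma 1, within a bounded time we reach an instant at which $Q_2=0$ and after which $X_1\ge z|X|$. Call the rest of the interval *settled*. All of Lemma 2 applies there.

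Suppose that, for some $\gamma>a_1$,

$$\int(\gamma-D_1)\,dt\le C\quad\text{over every initial segment of a settled interval.} \tag{8}$$

Then (5) holds for $k=1$, and queue 1 drains.

*Proof of Theorem 1.* (i) If $\phi_1\ge\psi^*$, then $g_1=R_4$ and Lemma 1 applies. Otherwise (3) gives $g_2\ge F_3-R_4>a_2$, so (6) holds.

Since $J\le0$, any busy period in a settled interval has $X_1\ge\sigma(1)\Theta\ge\psi^*\Theta$. Thus $Q_2=0$ whenever $X_1<\psi^*\Theta$. At such times, Lemma 2(b) and (3) give

$$\dot X_1\ge\min\{F_1,F_3-a_2\}-R_4>0 .$$

After a bounded time we therefore have $\psi\ge\psi^*$ and $D_1=R_4$. This is (8) with $\gamma=R_4$.

(ii) Again (6) holds. Put $F=\min\{F_1,F_3\}>R_4$. Choose $p<1$ with $p>\max\{\hat\psi,R_4/F\}$ and $\sigma(p)<\psi^*$. Start from $Q_2(0)=0$, so that $Q_2\le C$ always by (5). We consider only times before $Q_1$ first vanishes.

*A long gap prepares a burst.* While $A_2=0$, queue 2 empties within a bounded time and stays empty. After that, $\dot X_2\le-\underline fX_2/\Theta$, so $X_2\le(1-p)\Theta$ after a bounded time. Also, $X_1$ is nondecreasing, and it grows at rate at least $F-R_4$ while link 3 is not full. So the link is full at some instant within a further bounded time. From then on $X_1\ge p\Theta$, hence $f(\psi)<F$, and the link stays full. Thus there is $T_0$ such that every off period of length at least $T_0$ ends with $Q_2=0$, a full link, and $\psi\ge p$.

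*The burst wastes exit capacity.* When flow 2 switches on in such a state, $f(\psi)<F$ keeps the link full for a short time, during which $I_2\le\phi_2f(\psi)<a_2$. So a busy period starts at once. Suppose the on period lasts at least $T_1=\Theta\int_{\sigma(1)}^1d\psi/w$. By Lemma 2(a), the busy period then ends within it, at a level no greater than $\sigma(p)$. Over this busy period,

$$\int(R_4-D_1)\,dt\ \ge\ \varepsilon:=\Theta\int_{\sigma(p)}^{\psi^*}\frac{R_4-d_1}{w}\,d\psi>0 .$$

*The losses accumulate.* Let $N(t)$ count the off-on cycles completed in $[0,t]$ whose two parts last at least $T_0$ and $T_1$. By the law of large numbers, $N(t)/t\to\nu>0$ almost surely. Put $\delta=\varepsilon\nu$. Since $D_1\le R_4$ at all times,

$$Q_1(t)\ge Q_1(0)-\Theta+B(t),\qquad B(t)=\int_0^t(A_1-R_4)\,ds+\varepsilon N(t),$$

until $Q_1$ first vanishes. Almost surely $B(t)/t\to\bar a_1-R_4+\delta>0$, so $\inf_tB(t)$ is finite. On the event $\{\inf_tB(t)>\Theta-Q_1(0)\}$, the queue never vanishes and grows linearly. The probability of this event tends to one as $Q_1(0)\to\infty$. Instability follows from Fatou's lemma.

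(iii) Here $u=\phi_2R_4/\psi$ on $[\psi^*,1]$. With $\rho=a_2/R_4$,

$$J=\int_{\psi^*}^1\frac{\rho\psi-\phi_2}{\psi-\phi_1}\,d\psi=\rho(1-\psi^*)-(\phi_2-\rho\phi_1)L,$$

which gives (4). The right side of (4) is less than $F_3-R_4$ exactly when $(\psi^*-\phi_1)L<(1-\psi^*)^2$. This holds for $\phi_1$ slightly below $\psi^*$. So does $\phi_2F_3\le F_2$, because $F_3-R_4<F_2$. ∎

## 3 Analysis of worst-case inflows

### 3.1 Model and main result

We now allow any subcritical $a$, and assume *wide approaches*: $F_1,F_2\ge F_3$. Then $u=\phi_2f$ and $w=(\psi-\phi_1)f$.

By symmetry, it is enough to treat queue 1. It drains if $a_1<g_1$, by Lemma 1. If $a_1\ge g_1$, then $\phi_1<\psi^*$, and (3) gives $a_2<g_2$. So (6) holds. For $p\in(\hat\psi,1)$ and $(\gamma,a_2)$ subcritical, define

$$G_\gamma(p)=\int_{\sigma(p)}^p(\gamma-d_1)\left(\frac1w+\frac1{d_2-a_2\mathbb I_{d_1<\gamma}}\right)d\psi .$$

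By (3), $d_2-a_2$ is bounded below by a positive constant where $d_1\le\gamma$.

**Theorem 2.** *Assume (1) and $F_1,F_2\ge F_3$. Let $a$ be subcritical with $a_1\ge g_1$. Then queue 1 drains if and only if*

$$G_{a_1}(p)<0\quad\text{for all }p\in(\hat\psi,1), \tag{9}$$

*a condition that is vacuous if $\hat\psi\ge1$.*

*If $G_{a_1}(p)>0$ for some $p$, then $A_1\equiv a_1$ and a periodic $\{0,a_2\}$-valued inflow $A_2$ make $Q_1$ grow linearly from a suitable initial state. In contrast, queue 1 always drains under the constant inflows $A\equiv a$.*

The storage $\Theta$ does not appear in (9). The theorem also shows that removing traffic from flow 2 can destabilize flow 1.

### 3.2 Proof of Theorem 2

*Sufficiency.* The function $G_\gamma(p)$ is jointly continuous in $(\gamma,p)$. It is negative for $p$ near $\hat\psi$, where $\sigma(p)>\psi^*$. It tends to $-\infty$ as $p\to1$, uniformly for $\gamma$ near $a_1$, because $1/d_2$ is not integrable at 1. By compactness, (9) therefore remains true for some $\gamma>a_1$ with $(\gamma,a_2)$ subcritical. We verify (8) for this $\gamma$.

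In a settled interval $|X|$ is nondecreasing, since $F_1\ge F_3$. Until link 3 fills, Lemma 2 gives $Q_2=0$ and $I_1\ge F_3-a_2>\gamma$. This phase contributes at most $\int(I_1-D_1)\,dt\le\Theta$ to (8).

Once the link is full, let $\psi_\gamma<\psi^*$ solve $d_1(\psi_\gamma)=\gamma$. The integrand in (8) is positive only during *excursions*, that is, maximal intervals with $\psi<\psi_\gamma$. No busy period starts at or below $\psi_\gamma$. Outside busy periods, $\psi$ rises there at a rate bounded away from zero. Hence an excursion consists of the tail of a busy period followed by a monotone rise, except that the first may consist of the rise alone. Excursions have bounded length.

Consider the time from the end of one excursion to the end of the next. Let the busy period that causes the second excursion run from level $p$ down to level $p'\in[\sigma(p),\psi_\gamma)$. There are three phases.

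1. Before this busy period, $\gamma-d_1\le0$ and $\Theta\dot\psi\le d_2\le F_3(1-\psi)$. Hence $p<1$ and $\gamma-d_1\le(\gamma-d_1)\Theta\dot\psi/d_2$. This phase contributes at most $\Theta\int_{\psi_\gamma}^p(\gamma-d_1)/d_2\,d\psi$.
2. The busy period contributes exactly $\Theta\int_{p'}^p(\gamma-d_1)/w\,d\psi$.
3. During the final rise, $\gamma-d_1\ge0$ and $\Theta\dot\psi\ge d_2-a_2$. This phase contributes at most $\Theta\int_{p'}^{\psi_\gamma}(\gamma-d_1)/(d_2-a_2)\,d\psi$.

Replacing $p'$ by $\sigma(p)$ can only increase the sum, so the sum is at most $\Theta G_\gamma(p)<0$. Only the first excursion and an unfinished last one remain, and each contributes a bounded amount. This proves (8).

*Necessity.* Suppose $G_{a_1}(p)\ge0$. Then $\sigma(p)<\psi_{a_1}$, since otherwise the integral would be negative. Start with a full link, $\psi=p$, $Q_2=0$ and $Q_1$ large, and take $A_1\equiv a_1$. Set $A_2=a_2$ while $\psi$ falls to $\sigma(p)$ and rises again to $\psi_{a_1}$. Then set $A_2=0$ until $\psi=p$, and repeat.

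All three estimates above are now equalities, with $\gamma=a_1$. So each period changes $Q_1$ by $\Theta G_{a_1}(p)\ge0$. Thus queue 1 does not drain, and it grows linearly if $G_{a_1}(p)>0$.

*Constant inflows.* After a busy period in a settled interval, $\psi<\hat\psi$ and $\Theta\dot\psi=d_2-a_2$. The right side is negative at $\hat\psi$, where $d_2<u=a_2$. So no further busy period occurs. There are at most two excursions, and (8) holds for any $\gamma>a_1$ with $(\gamma,a_2)$ subcritical. ∎

## 4 Analysis of order-preserving link

### 4.1 Model and main result

Proportional discharging mixes the contents of link 3. We now replace it by first-in-first-out discharging. We assume (1), wide approaches, constant inflows $A\equiv a$, and

$$0<a_2<F_3-R_4,\qquad 1-R_5/F_3\le\phi_1<\psi^* . \tag{10}$$

Link 3 is initially full, and it stays full while $Q_1>0$. Label the traffic by its order of entry $n$, so that label $n$ enters as label $n-\Theta$ leaves. Let $y(n)$ be the share of flow 2 at label $n$. The *initial load* is a measurable function $y:[-\Theta,0)\to[0,1]$.

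The diverge sees $\psi=1-y(n-\Theta)$, so $dn/dt=f(1-y(n-\Theta))$. Put $M(y)=a_2/f(1-y)$. While $Q_1>0$, rule (2) becomes

$$y(n)=\begin{cases}\phi_2,&Q_2>0,\\ \min\{\phi_2,M(y(n-\Theta))\},&Q_2=0,\end{cases}\qquad \frac{dQ_2}{dn}=M(y(n-\Theta))-y(n). \tag{11}$$

On each successive block of $\Theta$ labels, this is a single fluid queue with known input. Hence (11) has a unique solution for all $n\ge0$. Let $T$ denote the long-run time average of $D_1$ along this solution.

The same equations describe a congested kinematic wave link with a triangular fundamental diagram, fed by point queues. Let its length be $\ell$ and its forward and backward wave speeds be $v$ and $v'$, so that $\Theta=F_3(\ell/v+\ell/v')$. By Newell's solution [13], label $n$ enters $\ell/v'$ after label $n-\Theta$ leaves. With constant inflows, this delay does not change (11). Each label then has at least $\Theta/F_3-\ell/v'=\ell/v$ to cross the link, so the diverge is never starved.

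**Theorem 3.** *Under the assumptions of this section, the following hold.*

*(i) If $a_2\le R_4$, then $T=R_4$ for every initial load.*

*(ii) If $a_2>R_4$, and the initial load satisfies $f(1-y(n))\ne R_4+a_2$ almost everywhere, then*

$$T=R_4-\frac{(a_2-b)(h+R_4-F_3)}{h-b}<R_4,$$

*where*

$$b=\frac{R_4a_2}{F_3-a_2},\qquad h=\min\Big\{\phi_2F_3,\ \frac{a_2(F_3-a_2)}{R_4}\Big\}.$$

*In both cases, queue 1 empties in finite time if $a_1<T$. If $a_1>T$ and $Q_1(0)$ is large enough, then $Q_1(t)/t\to a_1-T$.*

The condition in (ii) excludes at most two values of the share. It holds, for example, when an incident has left link 3 loaded in the proportions $\phi$.

### 4.2 Proof of Theorem 3

Put $y^*=1-\psi^*$, $\beta=a_2/F_3$ and $\rho=a_2/R_4$. By (10), $\beta<y^*<\phi_2\le R_5/F_3$. Since $M\ge\beta$, we have $y(n)\in[\beta,\phi_2]$ for $n\ge0$. On this interval,

$$M(y)=\max\{\beta,\rho(1-y)\},$$

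which equals $\beta$ exactly when $y\ge y^*$. Its maximum is $m=\rho(1-\beta)$, and

$$m-y^*=\frac{(a_2-R_4)(F_3-R_4-a_2)}{R_4F_3}. \tag{12}$$

We make two observations about queue 2.

- Once $Q_2$ has been positive for $\Theta$ labels, $dQ_2/dn=\beta-\phi_2<0$. So $Q_2$ is bounded, and the time average of $D_2$ is $a_2$.
- If $m<\phi_2$, then $dQ_2/dn\le m-\phi_2<0$ whenever $n\ge\Theta$ and $Q_2>0$. So $Q_2$ eventually stays at zero, and from then on $y(n)\le m$.

(i) By (12), $m\le y^*<\phi_2$. The second observation gives $\psi\ge\psi^*$ eventually, so $T=R_4$.

(ii) By (12), $\eta:=\min\{\phi_2,m\}>y^*$. The map $\tilde M=\min\{\phi_2,M\}$ exchanges $\beta$ and $\eta$, and sends $\phi_2$ to $\beta$. For $n\in[0,\Theta)$, put $y_j=y(n+j\Theta)$, $j\ge0$. Then $y_{j+1}\in\{\phi_2,\tilde M(y_j)\}$.

Suppose that $y_j<y^*$ for all $j$. Then $y_{j+1}=\rho(1-y_j)$ for all $j$. Since $\rho>1$, this sequence is bounded only if $y_0=a_2/(R_4+a_2)$. But $y_0<\phi_2$ implies $y_0=M(y(n-\Theta))$, so $f(1-y(n-\Theta))=R_4+a_2$. By hypothesis, this happens only for a null set of $n$.

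Thus, for almost every $n$, some $y_j$ is at least $y^*$. All later terms then lie in $\{\beta,\eta,\phi_2\}$. If $\eta<\phi_2$, the second observation eventually excludes $\phi_2$. Hence $y_j\in\{\beta,\eta\}$ for all large $j$.

By dominated convergence, the fraction of labels with any other share tends to zero. So does the fraction of time spent discharging them, because $\underline f\le f\le F_3$.

The discharge vector is $(R_4,b)$ at share $\beta$ and $(F_3-h,h)$ at share $\eta$. Its time average therefore approaches the line through these two points. The second coordinate of the average tends to $a_2$, which determines $T$. We have $T<R_4$ because $b<a_2<F_3-R_4<h$.

Finally, as long as $Q_1>0$, it differs from $Q_1(0)+a_1t-\int_0^tD_1\,ds$ by at most $\Theta$. This gives the last two assertions. ∎

## 5 Numerical example

We use two networks, with capacities in veh/hr. Network A is the highway of [1, Section 4] with $F_3=2600$.

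| Network | $F_1,F_2$ | $F_3$ | $R_4$ | $R_5$ |
|---|---|---|---|---|
| A | 1500 | 2600 | 1400 | 1400 |
| B | 6000 | 6000 | 1500 | 5400 |

In network A, flow 2 can nominally carry 1200 without taking anything from flow 1. With equal priorities, however, $L=\ln13$ and the threshold (4) is about 1030.

Take an on-off flow 2 with peak 1150, and a flow 1 as in Theorem 1(ii) for $\phi_1=1/2$. The same demand behaves as follows under three priorities.

| $\phi_1$ | Reason | Outcome |
|---|---|---|
| $0$ | $\hat\psi>1$ and $g_2=1400$ | both queues drain |
| $1/2$ | $J>0$ | queue 1 is unstable |
| $7/13$ | $g=(1400,1200)$ | both queues drain |

So the stabilizing priorities do not form an interval. Flow 1 is stable with no priority at all, and unstable with an equal share.

In network B, take $\phi=(0.1,0.9)$. For a mixing link with peaks $a=(1350,4000)$, elementary integration gives $\sigma(0.8)\approx0.118$ and $G_{a_1}(0.8)\approx0.016>0$. By Theorem 2, queue 1 can grow without bound although the inflows never exceed 90% of any capacity.

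For an order-preserving link with constant $a_2=3000$, Theorem 3 gives $b=1500$, $h=5400$ and $T\approx1154$, which is 23% below $R_4$. With $a_1=1200$, the demand is 80% of $R_4$, 56% of $R_5$ and 70% of $F_3$. A long enough queue on link 1 nevertheless grows forever.

## 6 Concluding remarks

We have shown that inflows below capacity do not guarantee recovery from congestion on a shared link. With mixing and wide approaches, the loss requires fluctuating inflows and is governed by an explicit criterion. With order-preserving discharge, the link can generate the fluctuations itself. In both cases, the priority that flow 2 holds at the merge lets a stored queue displace flow 1 from its exit.

Three questions remain open. First, when an approach is narrower than link 3, we have the threshold of Theorem 1 but not the full region of Theorem 2. Second, Theorem 3 covers only constant inflows and the range (10). Third, a link made of several mixing cells lies between our two models, and its threshold is not known.
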